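\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On guessing games with many entangled players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Several players wear labels which they cannot see themselves. At each tick of a clock, every player keeps silent or names their own label, and the team wins if the first answers given are correct. G\"unther and Musta\c{t}\u{a} showed that two players on adjacent vertices of a finite graph can always win exactly if the graph is a forest, and they asked about more players. We let the players share a finite-dimensional quantum state and ask whether, given enough time, they can make the probability of losing arbitrarily small. We answer this for every finite game of this kind, with any number of players and any pattern of visibility. It is possible if and only if the list of possible situations can be emptied by cutting off leaves and certain cyclic structures of two players whose period is not $2$. This can be tested in polynomial time from the list, and entanglement between pairs of players always suffices for this goal. For $n$ players who see each other's independent uniform hats in three colours, the optimal probability of losing drops from $(2/3)^n$ to $3^{-n+O(\sqrt n)}$. If a player may have several correct answers, pairs still suffice, but the question becomes undecidable.
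\end{abstract}

\raggedbottom
\setlength{\parindent}{0pt}
\setlength{\parskip}{1ex}

\section{Introduction}\label{sec:intro}

\subsection{The original game}

Two players carry consecutive positive integers on their foreheads. A player who sees $1$ answers at once. If nobody does, a player who sees $2$ can answer in the next step, and so on. This puzzle, often called the Conway paradox, goes back at least to Littlewood; see \cite{D26} for its history. Like the puzzle of the muddy children \cite{FHMV95}, it rests on an induction whose base case is a player who is certain from the start.

G\"unther and Musta\c{t}\u{a} \cite{GM13} placed the two players on the ends of an edge of a finite graph. They proved that every edge can be guessed exactly if the graph is a forest, and that a discussion before the game changes nothing: every strategy amounts to cutting off leaves. They proposed two further directions. One is to place $n$ players on a copy of a graph $H$ in a graph $G$. The other is to allow a further answer.

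We study such games for players who may also share entanglement during their discussion. The induction can then sometimes do without a base case, at the price of an arbitrarily small probability of error. Our aim is to determine exactly when.

\subsection{Background}

Four random variables cannot satisfy each of $t_0<t_1$, $t_1<t_2$, $t_2<t_3$, $t_3<t_0$ with probability above $3/4$. Suppose, however, that $t_0,t_2$ are outcomes of alternative quantum measurements of one party and $t_1,t_3$ of another. Then all four probabilities can be arbitrarily close to $1$. In an equivalent form, this was conjectured by Zohren and Gill \cite{ZG08} and proved by Zohren, Reska, Gill and Westra \cite{ZRGW10}. Tavakoli, Zohren and Paw{\l}owski \cite{TZP15} gave numerical evidence for the same effect on longer even cycles, using the measurements of \cite{BKP06}. The quantum part of our strategies for guessing games comes from these papers. Entangled strategies for a hat game with a single round are studied in \cite{BPY26}.

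Our main work is to show that nothing else helps. This requires bounds that are uniform in both the dimension and the number of time steps. Cycles might be combined in complicated ways, and three or more players might profit from multipartite entanglement; see \cite{BCL26} for its role in general nonlocal games. Against the first possibility we use a determinant argument, in the spirit of Matsaev's method for Volterra operators \cite{GK70}. Against the second we use a measurement that approximates the minimum of incompatible observables. It is related to the quantum OR lemma of Harrow, Lin and Montanaro \cite{HLM17}.

\subsection{Organization of the paper}

Section~\ref{sec:rules} fixes the rules. All games are finite, all Hilbert spaces are finite-dimensional, and a game is called solvable if its error can be made arbitrarily small.

In Section~\ref{sec:two} we consider two players. They can almost satisfy a strongly connected system of conditions of the form ``this answer comes before that one'' if and only if its period is not $2$ (Theorem~\ref{thm:period}). This leads to a generalization of a leaf, which we call a carousel.

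Section~\ref{sec:many} contains the main results. Every solvable game can be solved by two players at a time (Theorem~\ref{thm:pairs}). If each player has exactly one true answer in each situation, the game is solvable if and only if cutting off carousels removes all situations (Theorem~\ref{thm:main}). We apply this to players on a copy of $H$ in $G$, for all $H$ and $G$, and we find the exponential rate of the optimal error for hats in three colours.

In Section~\ref{sec:several} we show that no effective criterion exists once arbitrary sets of true answers are allowed. Some open questions follow in Section~\ref{sec:future}.

\section{Games and strategies}\label{sec:rules}

A \emph{game} for $n\geq2$ players has a finite set $S$ of \emph{situations}. Player $i$ has a finite set $A_i$ of answers, each of which is true or false in each situation. In the situation $x$, player $i$ is told only a \emph{view} $v_i(x)$, and we say that this view \emph{occurs} in $x$. We regard the sets $V_i=\{v_i(x):x\in S\}$ as disjoint and write $V$ for their union. In a \emph{guessing game}, player $i$ has exactly one true answer $a_i(x)$ in each situation $x$.

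The game ends with the first time step in which somebody speaks. It is won if all answers given in that step are true, and otherwise it ends in a \emph{fault}. It is also lost if nobody ever speaks.

A \emph{strategy} consists of an integer $T\geq1$, a state on a tensor product $\mathcal H_1\otimes\dots\otimes\mathcal H_n$, and a measurement on $\mathcal H_i$ for every $v\in V_i$. The outcome is either a time $t_v\in\{1,\dots,T\}$ together with the answer \emph{planned} for that time, or $t_v=\infty$. Measuring once is no restriction, since a player hears only silence until the game ends. By purification and Naimark dilation, we may assume that the state is a unit vector $\psi$ and that the measurements are projective. We only form joint probabilities of measurements that belong to different players. A \emph{classical} strategy is one that uses shared randomness only.

\begin{definition}
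The \emph{error} of a strategy is its largest probability of losing in a situation. A game is \emph{solvable} if it has strategies with arbitrarily small error.
\end{definition}

Every subset of $S$ defines a game, which is solvable if the game on $S$ is. A \emph{claim} of player $i$ is a pair $(v,a)\in V_i\times A_i$. It is a \emph{leaf} if $a$ is true whenever $v$ occurs. Cutting it off means deleting the situations in which $v$ occurs. The argument of \cite{GM13} takes the following form.

\begin{lemma}\label{lem:leaf}
If $S\neq\emptyset$ and some strategy has error $0$, then there is a leaf.
\end{lemma}
\begin{proof}
Take the earliest time for which some claim is planned with positive probability. Nobody speaks before that time, so this claim is true whenever its view occurs.
\end{proof}

A classical strategy with error below $1/|S|$ contains a deterministic one with error $0$. Hence classical players can make the error arbitrarily small if and only if cutting off leaves empties $S$.

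The next notion says that some players cannot even make a start. For a strategy, put
\[
s=\max_{v\in V}\Prob(t_v<\infty),\qquad f=\max_{x\in S}\Prob(\text{fault in }x).
\]

\begin{definition}
Let $S\neq\emptyset$ and $K\geq1$. A set $I$ of players is \emph{$K$-stuck} if $s\leq Kf$ for every strategy in which only players of $I$ speak. It is \emph{stuck} if it is $K$-stuck for some $K$.
\end{definition}

Subsets of a $K$-stuck set are $K$-stuck. If the set of all players is $K$-stuck, then the error $\eps$ of any strategy satisfies $1-\eps\leq ns\leq nK\eps$, that is,
\begin{equation}\label{eq:error}
\eps\geq\frac1{nK+1}.
\end{equation}

\section{Two-player game}\label{sec:two}

\subsection{Who is first?}

Let $D$ be a finite strongly connected digraph with at least one arc. Suppose that each vertex belongs to one of two players and that each arc joins vertices of different players. The \emph{period} of $D$ is the greatest common divisor of the lengths of its directed cycles, so it is even.

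\begin{definition}
$D$ is \emph{realizable} if for every $\eps>0$ there are a shared state and, for each vertex $u$, a measurement of its owner with an outcome $t_u$ in a finite set of real numbers, such that $\Prob(t_u<t_w)\geq1-\eps$ for all arcs $u\to w$.
\end{definition}

Only the order of the outcomes matters, so they can serve as time steps. The case $m=2$ of the following lemma is the theorem of \cite{ZRGW10}. We include a proof for all $m$, with essentially the states and measurements proposed in \cite{TZP15}.

\begin{lemma}\label{lem:cycle}
The directed cycle of length $2m$ is realizable for every $m\geq2$.
\end{lemma}
\begin{proof}
Let $\alpha=1/(2m)$ and write $\hat\varphi(\xi)=\int_0^1\varphi(y)e^{-2\pi\mathrm i\xi y}\,dy$. We first find a real continuous $\varphi$ of norm $1$ in $L^2[0,1]$ such that
\begin{equation}\label{eq:hardy}
\sum_{l\geq0}|\hat\varphi(\alpha+l)|^2>1-\eps .
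\end{equation}
For $0<\beta<2\alpha\leq1/2$, the function $\varphi_\beta(y)=(2\sin\pi y)^{-\beta}$ lies in $L^2$, and
\[
\varphi_\beta(y)e^{-\pi\mathrm i\beta(y-1/2)}=(1-e^{2\pi\mathrm iy})^{-\beta}
\]
has no Fourier coefficients of negative index. Its distance from $\varphi_\beta(y)e^{-2\pi\mathrm i\alpha(y-1/2)}$ is at most $\frac\pi2(2\alpha-\beta)\|\varphi_\beta\|$. So $\varphi_\beta/\|\varphi_\beta\|$ satisfies \eqref{eq:hardy} if $\beta$ is close to $2\alpha$, and so does a close continuous approximation $\varphi$.

Number the vertices $0,\dots,2m-1$ along the cycle. For large $d$, the players share
\[
\psi=c_d\,d^{-1/2}\sum_{q=0}^{d-1}\varphi(q/d)\,|q\rangle\otimes|q\rangle,
\]
where the normalizing factor $c_d$ tends to $1$. For the vertex $k$, its owner measures in the orthonormal basis
\[
d^{-1/2}\sum_{q=0}^{d-1}e^{(-1)^k2\pi\mathrm i\,tq/d}\,|q\rangle,\qquad t\in k\alpha+\{0,\dots,d-1\},
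\]
and outputs $t$. Along any arc $u\to w$ we have $t_w-t_u\in\alpha+\mathbb Z$. Since $\varphi$ is real, a pair of outcomes with difference $\xi$ has probability
\[
\frac{c_d^2}{d}\,\Bigl|\frac1d\sum_q\varphi(q/d)e^{-2\pi\mathrm i\xi q/d}\Bigr|^2 .
\]
For fixed $\xi\in\alpha+\mathbb Z$ there are $d-O(1)$ such pairs, so $\Prob(t_w-t_u=\xi)\to|\hat\varphi(\xi)|^2$. By \eqref{eq:hardy}, $\Prob(t_u<t_w)>1-\eps$ for large $d$.
\end{proof}

Our obstruction comes from a polynomial.

\begin{lemma}\label{lem:poly}
For every $k_0\geq2$ there is a complex polynomial $F(y)=1+\sum_{k\geq k_0}c_ky^k$ without zeros in $[0,\infty)$ such that
\[
J(F):=\int_0^\infty\log|F(y)|\,\frac{dy}{y^2}<0 .
\]
\end{lemma}
\begin{proof}
Let $M\geq2$ be an integer and let $Q$ be the Taylor polynomial of degree $k_0-1$ of $(1-y/M)^{-M}$ at $0$. Its coefficients lie in $[0,1]$, so $Q(y)\leq(1+y)^{k_0}$ for $y\geq0$. The polynomial $F_0(y)=Q(y)(1-y/M)^M$ is of the form $1+O(y^{k_0})$, and
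\[
\log|F_0(y)|\leq
\begin{cases}
0&\text{for }0\leq y\leq1,\\
k_0\log(1+y)-y&\text{for }1\leq y\leq M,\\
k_0\log(1+y)+M\log(y/M)&\text{for }y\geq M.
\end{cases}
\]
Thus $J(F_0)\leq2k_0\log2-\log M+1$, which is negative for large $M$. For $\eta>0$, the polynomial $F_\eta=F_0+\mathrm i\eta y^{k_0}$ has no zeros in $[0,\infty)$, and $J(F_\eta)$ is finite. By monotone convergence, $J(F_\eta)\to J(F_0)$ as $\eta\downarrow0$. Take $F=F_\eta$ with $\eta$ small.
\end{proof}

We need three standard facts about square matrices, due to Weyl, Rotfel'd and Horn; see \cite[Chapters II--IV]{B97}. Let $|Z|=(Z^*Z)^{1/2}$, let $\|Z\|_2$ be the Hilbert--Schmidt norm, and put $\Lambda(Z)=\tr\log(1+|Z|)$.
\begin{itemize}
\item[(a)] $\log|\det(1+Z)|\leq\Lambda(Z)$.
\item[(b)] $Z\mapsto\tr g(|Z|)$ is subadditive if $g$ is concave and increasing with $g(0)=0$. This applies to $\Lambda(Z)$ and to $\tr|Z|^{1/k}$.
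\item[(c)] $\tr|Z_1\cdots Z_{2k}|^{1/k}\leq\prod_{l}\|Z_l\|_2^{1/k}$ (H\"older's inequality for singular values).
\end{itemize}

\begin{theorem}\label{thm:period}
$D$ is realizable if and only if its period is not $2$.
\end{theorem}
\begin{proof}
$\Leftarrow$: If the period is $2m\geq4$, the distance from a fixed vertex modulo $2m$ maps $D$ homomorphically to the directed cycle of length $2m$. Now use Lemma~\ref{lem:cycle}.

$\Rightarrow$: Suppose the period is $2$, and fix a vertex $o$. There is a $k_0\geq2$ such that for every $k\geq k_0$ some closed walk at $o$ has length $2k$. Take $F$ from Lemma~\ref{lem:poly} and let $\mu=\min_{y\geq0}|F(y)|>0$.

Consider a pure state and projective measurements that satisfy each arc with probability at least $1-\eps$. We may assume that both spaces have the same dimension. Let $\Psi\geq0$ be the diagonal matrix of Schmidt coefficients, so that $\tr\Psi^2=1$. Write the projections $P_u(t)$ in the Schmidt bases, and transpose those of the second player. For vertices $u,w$ of different players, in either order,
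\[
\Prob(t_u=t,\ t_w=t')=\|P_u(t)\Psi P_w(t')\|_2^2 .
\]
For an arc $u\to w$, put $N_{uw}=\sum_{t<t'}P_u(t)\Psi P_w(t')$. The blocks are mutually orthogonal, so $\|N_{uw}\|_2\leq1$ and $\|N_{uw}-\Psi\|_2\leq\sqrt\eps$.

Let $W_k$ be the product of the matrices $N_{uw}$ along a closed walk of length $2k$ at $o$. Then $P_o(t)W_kP_o(t')=0$ unless $t<t'$. Hence every linear combination of the $W_k$ is nilpotent. On the other hand, $Y_k=W_k-\Psi^{2k}$ is a telescoping sum of $2k$ products, each with one factor $N_{uw}-\Psi$. By (b) and (c),
\[
\tr|Y_k|^{1/k}\leq2k\,\eps^{1/(2k)} .
\]
For every $\rho>0$, nilpotency gives
\[
1=\det\Bigl(1+\sum_kc_k\rho^kW_k\Bigr)=\det\Bigl(F(\rho\Psi^2)+\sum_kc_k\rho^kY_k\Bigr).
\]
The inverse of $F(\rho\Psi^2)$ has operator norm at most $1/\mu$. Factoring this matrix out and using (a) and (b), we obtain
\[
0\leq\log|\det F(\rho\Psi^2)|+\sum_k\Lambda(c_k\rho^kY_k/\mu).
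\]
Integrate against $d\rho/\rho^2$ over $(0,\infty)$, treating each eigenvalue of $\Psi^2$ and of $|Y_k|$ separately. With $\gamma_k=\int_0^\infty\log(1+y^k)y^{-2}\,dy$, which is finite because $k\geq2$, this gives
\[
0\leq J(F)\tr\Psi^2+\sum_k\gamma_k\Bigl(\frac{|c_k|}\mu\Bigr)^{1/k}\tr|Y_k|^{1/k}
\leq J(F)+\sum_k2k\gamma_k\Bigl(\frac{|c_k|}\mu\Bigr)^{1/k}\eps^{1/(2k)} .
\]
The sum is finite and $J(F)<0$. So $\eps$ is bounded below by a positive number that depends only on $D$.
\end{proof}

\begin{remark}
This obstruction does not follow from the impossibility of signalling. Suppose $D$ has no cycle of length $2$. Let all outcomes be uniform in $\{1,\dots,T\}$, with $t_w\equiv t_u+1\pmod T$ along arcs and independent outcomes for all other pairs. This is a no-signalling correlation, and it satisfies each arc with probability $1-1/T$.
\end{remark}

\subsection{Strategy}

Fix two players $i,j$ of a guessing game. We define a digraph $D_{ij}$ whose vertices are the claims of $i$ and $j$. For each $x\in S$, draw an arc from the true claim $(v_j(x),a_j(x))$ to every false claim $(v_i(x),a)$, $a\neq a_i(x)$. Do the same with $i$ and $j$ exchanged. An arc $u\to w$ says that it is only safe to plan $w$ if the other player would make the claim $u$ earlier.

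\begin{definition}
A \emph{carousel} of $i$ and $j$ is a strongly connected component $C$ of $D_{ij}$ such that
\begin{enumerate}
\item no arc enters $C$ from outside,
\item no two claims in $C$ have the same view,
\item $C$ is a single vertex or has a period different from $2$.
\end{enumerate}
\emph{Cutting off} $C$ means deleting all situations in which the view of some claim in $C$ occurs.
\end{definition}

The carousels with a single vertex are exactly the leaves of $i$ and $j$.

\begin{proposition}\label{prop:carousel}
In a guessing game with $S\neq\emptyset$, two players are stuck if and only if they have no carousel.
\end{proposition}
\begin{proof}
$\Rightarrow$: Let $C$ be a carousel. If it is a leaf, its owner makes that claim at time $1$. Otherwise take times $t_u$ from Theorem~\ref{thm:period}. A player whose view belongs to a claim $u\in C$ makes this claim at time $t_u$, and is silent on all other views. This is well defined by (ii). If the claim is false, then by (i) the other player makes a true claim, which comes earlier with probability at least $1-\eps$. So $s=1$ and $f\leq\eps$, and the pair is not stuck.

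$\Leftarrow$: Suppose the pair is not stuck. Then it has a sequence of strategies with $s>0$ and $f/s\to0$. We may take their states pure and bipartite and their measurements projective. For a claim $u$, let $q_u$ be the projection onto the event that $u$ is planned, and put $m_u=\|q_u\psi\|^2$. After passing to a subsequence, $m=\max_um_u$ is always attained at the same claim $u_0$. Since there are finitely many answers, $f=o(m)$.

Let $u\to w$ be an arc that comes from the situation $x$. If $w$ is planned, there is a fault in $x$ unless $u$ is planned for a strictly earlier time. Thus
\begin{equation}\label{eq:arc}
\Prob(w\text{ is planned, and }u\text{ is not planned earlier})\leq f .
\end{equation}
In particular,
\[
m_u\geq m_w-f\qquad\text{and}\qquad\|q_u\psi-q_w\psi\|^2\leq m_u-m_w+2f .
\]
Choose a strongly connected component $C$ that satisfies (i) and from which $u_0$ can be reached. By the first inequality, $m_u=m-o(m)$ for all $u\in C$. By the second, the vectors $q_u\psi$, $u\in C$, agree up to $o(\sqrt m)$. Different claims with the same view give orthogonal vectors, so $C$ satisfies (ii).

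Suppose that $C$ has an arc. Fix $u_1\in C$ and consider the state $\psi'=q_{u_1}\psi/\|q_{u_1}\psi\|$. For $u\in C$, let $t_u$ be the time for which $u$ is planned, or $T+1$ if it is not planned. Let $u\to w$ be an arc of $C$. In the state $q_w\psi/\|q_w\psi\|$, the event $t_u\geq t_w$ has probability at most $f/m_w=o(1)$ by \eqref{eq:arc}. This state is within $o(1)$ of $\psi'$. Hence the states $\psi'$ show that $C$ is realizable, and (iii) follows from Theorem~\ref{thm:period}.
\end{proof}

\section{Multiplayer game}\label{sec:many}

\subsection{Two players at a time}

We return to arbitrary games. In a deterministic strategy, one can look at the earliest time that a player plans over all of their views. With entanglement this minimum is undefined, since the measurements for different views need not commute. The next lemma provides a substitute. Fix a strategy with projective measurements, and let $p_v(t)$ be the projection onto the event $t_v\leq t$.

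\begin{lemma}\label{lem:min}
Let $0<\delta<1$. Each player $i$ has a measurement with outcome $\tau_i\in\{1,\dots,T,\infty\}$ such that the operators $R_i(t)$ of the events $\tau_i>t$ satisfy, for $0\leq t\leq T$,
\begin{align}
1-R_i(t)&\leq\delta^{-1}\sum_{v\in V_i}p_v(t),\label{eq:upper}\\
1-R_i(t)&\geq(1-\delta)\,p_v(t)\qquad(v\in V_i).\label{eq:lower}
\end{align}
In particular, $\|R_i(t)^{1/2}p_v(t)\|\leq\sqrt\delta$ for all $v\in V_i$.
\end{lemma}
\begin{proof}
Put $R_i(t)=\bigl(1+\delta^{-1}\sum_{v\in V_i}p_v(t)\bigr)^{-1}$. Inversion reverses the order of positive definite operators, so $1=R_i(0)\geq R_i(1)\geq\dots\geq R_i(T)\geq0$. The successive differences and $R_i(T)$ form a measurement. Inequality \eqref{eq:upper} follows from $1-(1+y)^{-1}\leq y$, and \eqref{eq:lower} from $R_i(t)\leq(1+\delta^{-1}p_v(t))^{-1}$. Finally, \eqref{eq:lower} gives $p_v(t)R_i(t)p_v(t)\leq\delta$.
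\end{proof}

We will lose a factor $\delta^{-1}$ once, through \eqref{eq:upper}, and gain a factor $\delta$ for each further player who is needed to forestall a false answer. If pairs are stuck, two further players are needed, and the gain exceeds the loss.

\begin{theorem}\label{thm:stuck}
Let $2\leq r\leq n$, and suppose that every set of $r$ players is $K$-stuck. Then the set of all players is $K'$-stuck, where
\[
K'=2^{16}\,n^7K^3\,|V|^{r/(r-1)} .
\]
\end{theorem}
\begin{proof}
Fix a strategy with a pure state $\psi$, projective measurements and parameters $s,f$. Take the measurements $\tau_i$ of Lemma~\ref{lem:min}, where $\delta$ is chosen below. For a nonempty set $I$ of players, let $\theta_I$ be the minimum of $T$ and all $\tau_k$ with $k\notin I$. For $1\leq l\leq n$, define $\sigma_l\geq0$ by
\[
\sigma_l^2=\max\bigl\{\Prob(t_v\leq\theta_I):\ |I|=l,\ i\in I,\ v\in V_i\bigr\}.
\]
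Clearly $\sigma_l\leq\sqrt s$. Put $\kappa=\sqrt{nK}$ and $b=n\sqrt\delta$.

\emph{Step 1: a recursion.} We show that
\begin{equation}\label{eq:rec}
\sigma_l\leq\kappa\Bigl(\sqrt f+\sum_{j=1}^{n-l}b^j\sigma_{l+j}\Bigr)\qquad(1\leq l\leq r).
\end{equation}
Let $|I|=l$ and consider the following strategy for $I$. Before the game, the $\tau_k$ with $k\notin I$ are measured, and $\theta_I$ is told to the players of $I$. These players follow the given strategy, but stay silent if $t_v>\theta_I$. This is allowed because the measurements $\tau_k$ do not depend on the situation. We estimate the probability $f'(x)$ that the new strategy produces a fault in $x$.

Let $E_t$ be the projection onto the following event: under the given strategy, the earliest time planned in $x$ by a player of $I$ is $t$, and some player of $I$ plans a false answer for that time. It acts only on the spaces of the players of $I$. With $\phi_t=E_t\psi$,
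\[
f'(x)=\sum_{t=1}^T\Bigl\|\prod_{k\notin I}R_k(t-1)^{1/2}\phi_t\Bigr\|^2 .
\]
For fixed $t$, abbreviate $R_k=R_k(t-1)$ and $p_k=p_{v_k(x)}(t-1)$. Let $J$ run over the nonempty sets of players disjoint from $I$. By inclusion and exclusion,
\[
\phi_t=\prod_{k\notin I}(1-p_k)\phi_t-\sum_J(-1)^{|J|}\prod_{k\in J}p_k\,\phi_t .
\]
Operators of different players commute, $\|R_k\|\leq1$, and $\|R_k^{1/2}p_k\|\leq\sqrt\delta$. Therefore
\[
\Bigl\|\prod_{k\notin I}R_k^{1/2}\phi_t\Bigr\|\leq\Bigl\|\prod_{k\notin I}(1-p_k)\phi_t\Bigr\|+\sum_J\delta^{|J|/2}\Bigl\|\prod_{k\notin I\cup J}R_k^{1/2}\phi_t\Bigr\| .
\]
The square of the first term on the right is the probability that $E_t$ happens and nobody outside $I$ speaks before time $t$. In that case the given strategy produces a fault at time $t$. So these squares sum over $t$ to at most $f$. For fixed $J$, the squares of the last norm sum over $t$ to at most
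\[
\Prob\Bigl(\min_{i\in I}t_{v_i(x)}\leq\theta_{I\cup J}\Bigr)\leq n\,\sigma_{l+|J|}^2 .
\]
There are at most $n^j$ sets $J$ of size $j$, so Minkowski's inequality gives
\[
\sqrt{f'(x)}\leq\sqrt f+\sqrt n\sum_{j=1}^{n-l}b^j\sigma_{l+j}.
\]
Since $I$ is $K$-stuck, $\Prob(t_v\leq\theta_I)\leq K\max_xf'(x)$ for every view $v$ of a player of $I$. This proves \eqref{eq:rec}.

\emph{Step 2: solving it.} Suppose that $4\kappa b\leq1$. We claim that
\begin{equation}\label{eq:solved}
\sigma_l\leq2\kappa\sqrt f+(4\kappa b)^{r+1-l}\sqrt s\qquad(1\leq l\leq n).
\end{equation}
For $l>r$ this follows from $\sigma_l\leq\sqrt s$. For $l\leq r$, use downward induction in \eqref{eq:rec}. Since $\sum_{j\geq1}b^j\leq1/(3\kappa)$, the resulting coefficient of $\sqrt f$ is at most $\kappa(1+2/3)$. The coefficient of $\sqrt s$ is at most $(4\kappa b)^{r+1-l}$ times $\kappa\sum_{j\geq1}(4\kappa)^{-j}\leq1/3$. This proves \eqref{eq:solved}.

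\emph{Step 3: somebody is first.} By \eqref{eq:lower}, some $\tau_i$ is finite with probability at least $(1-\delta)s$. In that event, $\tau_i\leq\theta_{\{i\}}$ holds for at least one $i$. The time $\theta_{\{i\}}$ is measured by the other players, so we may tensor \eqref{eq:upper} with the operator of the event $\theta_{\{i\}}=t$ and sum over $t$. This yields
\[
(1-\delta)s\leq\sum_i\Prob(\tau_i\leq\theta_{\{i\}})\leq\frac1\delta\sum_i\sum_{v\in V_i}\Prob(t_v\leq\theta_{\{i\}})\leq\frac{|V|}\delta\,\sigma_1^2 .
\]
Now put $L=16n^3K$ and $\delta=L^{-2}(8|V|)^{-1/(r-1)}$. Then $\delta\leq1/2$ and $(4\kappa b)^2=L\delta\leq1$. By \eqref{eq:solved},
\[
\frac s2\leq\frac{8nK|V|}\delta\,f+2|V|L^r\delta^{r-1}s=\frac{8nK|V|}\delta\,f+\frac{L^{2-r}}4\,s .
\]
Hence $s\leq32nK|V|f/\delta\leq K'f$.
\end{proof}

\begin{theorem}\label{thm:pairs}
A game is solvable if and only if on every nonempty subset of $S$ some pair of players is not stuck. In this case, arbitrarily small error is achieved by strategies that run in stages, where in each stage only two players may speak and these use a state shared between the two of them alone.
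\end{theorem}
\begin{proof}
$\Rightarrow$: If all pairs are stuck on a nonempty subset, then the game on this subset is not solvable, by Theorem~\ref{thm:stuck} with $r=2$ and \eqref{eq:error}.

$\Leftarrow$: We use induction on $|S|$. Take a pair that is not stuck on $S$. Since $V$ is finite, there is a view $v$ such that, for arbitrarily small $\eta>0$, the pair has a strategy with $\Prob(t_v<\infty)=s>0$ and $f\leq\eta^2s$. In the first stage, the two players run $\lceil1/(\eta s)\rceil$ independent copies of it in consecutive blocks of time. In every situation, a fault during this stage has probability at most $\eta+\eta^2$. Wherever $v$ occurs, the stage passes in silence with probability at most $e^{-1/\eta}$. Afterwards the players follow a strategy of the required form for the situations in which $v$ does not occur.
\end{proof}

For guessing games, this gives a combinatorial criterion. The digraphs $D_{ij}$ are formed anew after each cut.

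\begin{theorem}\label{thm:main}
A guessing game with any number of players is solvable if and only if repeatedly cutting off carousels empties $S$. The order of the cuts does not matter. In particular, solvability can be decided in polynomial time from a list of the situations with their views and true answers.
\end{theorem}
\begin{proof}
Cut off carousels in any order for as long as possible. If a nonempty set remains, all pairs are stuck on it by Proposition~\ref{prop:carousel}, and the game is not solvable by Theorem~\ref{thm:pairs}.

If nothing remains, the players run the strategies from the first part of the proof of Proposition~\ref{prop:carousel}, one carousel after another. Consider a situation deleted by the $k$th cut. Each of the first $k$ stages produces a fault with probability at most $\eps$, and somebody speaks in stage $k$ at the latest. So the error is at most $|S|\eps$.

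There are at most $|S|$ cuts, and strongly connected components and their periods can be computed in polynomial time.
\end{proof}

\begin{example}
Let $G$ consist of two cycles of lengths $2a,2b\geq4$ with one common vertex, and orient both cycles. Give the two successors of the common vertex the same colour, and every other vertex a colour of its own. Two players sit on adjacent vertices. Each sees the vertex of the other and has to name the colour of their own.

For each of the two ways to assign the players to the sides of the bipartite graph $G$, the claims ``I have the colour of a successor of the vertex I see'' form a copy of the oriented graph $G$ in $D_{12}$, and no arc enters it. Any other claim can be reached from one of these two copies, as one sees by following the orientation up to the common vertex. The copies have period $2\gcd(a,b)$. So the game is solvable if and only if $\gcd(a,b)>1$. For instance, it is solvable for the lengths $4$ and $8$, but not for $4$ and $6$.
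\end{example}

\subsection{Players on a subgraph}

Let $S$ be a finite set of $n$-tuples. In the game with \emph{full visibility}, player $i$ sees all entries of $x$ except $x_i$ and has to name $x_i$. This includes the multiplayer game proposed in \cite{GM13}. If the players know their positions in $H$, then $S$ is the set of embeddings of $H$ into $G$. If they do not, $S$ also contains all rearrangements of these tuples.

Let $B_{ij}$ be the bipartite graph on $V_i\cup V_j$ with an edge $v_i(x)v_j(x)$ for each $x\in S$. Two views determine the situation, so $B_{ij}$ is simple and its edges are the situations.

\begin{corollary}\label{cor:full}
With full visibility, players $i$ and $j$ have a carousel if and only if $B_{ij}$ has a pendant edge or a component that is a cycle. The game is solvable if and only if $S$ can be emptied by repeatedly deleting such an edge or component from one of the graphs $B_{ij}$.
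\end{corollary}
\begin{proof}
A vertex of degree $1$ gives a leaf. If a component is a cycle, orient it. The claims ``the situation is the edge leaving my view'' form a carousel whose period is the length of the cycle, which is at least $4$. Cutting off these carousels deletes exactly the stated edges.

Conversely, let $C$ be a carousel, and suppose that all degrees in $B_{ij}$ are at least $2$. A claim with view $v$ is true on at most one edge at $v$. So within $C$ it has at least $\deg v-1\geq1$ ingoing arcs by (i), and at most one outgoing arc by (ii). Counting the arcs shows that all these bounds are equalities. Hence every view used by $C$ has degree $2$, and both of its neighbours are used by $C$. These views span a component that is a cycle. The second statement now follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
Let three players sit on a triangle of $G$. For $G=K_5$, all $B_{ij}$ are $3$-regular, so the game is not solvable. For every planar $G$ it is solvable, although a triangulation with at least four vertices has no leaf at all.

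Indeed, suppose that a nonempty set of situations remains, and consider only the triangles and vertices used by it. Every component of every $B_{ij}$ has a vertex of degree at least $3$, and the position of the third player is constant on the component. So every used vertex lies on an edge that belongs to three used triangles. In a plane drawing two of these are nested, so one of them has a used vertex in its interior. Repeating the argument at that vertex gives an infinite strictly nested sequence of triangles, which is impossible.
\end{example}

\subsection{Hats in three colours}

Let $n$ players wear arbitrary hats in $q\geq2$ colours, with full visibility. All components of $B_{ij}$ are copies of $K_{q,q}$. So the game is solvable for $q=2$, and it is not solvable for $q\geq3$, however large $n$ is. For three colours, Theorem~\ref{thm:stuck} also gives the correct exponential rate.

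\begin{theorem}\label{thm:hats}
Let $n\geq2$ players with full visibility wear independent uniform hats in three colours. The least probability of losing for classical strategies is $(2/3)^n$. For strategies with entanglement, the infimum $\eps_n$ of the probability of losing satisfies
\[
3^{-n-O(\sqrt n)}\leq\eps_n\leq(n+1)\,3^{-n}.
\]
\end{theorem}
\begin{proof}
Let the colours be $0,1,2$. The classical statement follows from known arguments, compare \cite{PS10,K84}. If player $i$ says ``$0$'' at time $i$ whenever no player $j>i$ has colour $0$, the team wins unless this colour is absent. For the converse, the real functions on $\{0,1,2\}^n$ with sum zero along every line in a coordinate direction form a space of dimension $2^n$. If a deterministic strategy loses in fewer than $2^n$ situations, some nonzero function in this space vanishes on all of them. Its support has no leaf, contradicting Lemma~\ref{lem:leaf}.

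For the upper bound on $\eps_n$, a player who sees only the colour $0$ says ``$1$'' in the first step. Then there is one stage for each pair $i<j$, in the order of increasing $i$. The stage is active if all players $k>i$ other than $j$ have colour $0$, which both $i$ and $j$ can see. In an active stage they play a carousel of the two-player game with the colours $1,2$, where a player who sees $0$ on the partner stays silent.

If at least two hats are nonzero, the first step passes in silence, and the first active stage belongs to the last two nonzero hats. It wins with probability arbitrarily close to $1$. If exactly one hat is nonzero and has colour $1$, the first step wins. Only $n+1$ situations are left.

For the lower bound, the players can add a shared uniform vector to the colours modulo $3$. This makes the probability of losing the same in all situations, so $\eps_n$ is the infimum of the error. Suppose the set of all players in the game with $r$ players is $K_r$-stuck. Then so is every set of $r$ players in a larger game, because for each colouring of the other hats they play the game with $r$ players.

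By Corollary~\ref{cor:full} and Proposition~\ref{prop:carousel}, a constant $K_2$ exists. Theorem~\ref{thm:stuck}, applied to pairs, allows us to take $K_r=2^{16}r^7K_2^3(r3^{r-1})^2=3^{O(r)}$ for $r>2$. Now apply it once more, with $r=\lceil\sqrt n\,\rceil$. The set of all $n$ players is stuck with the constant
\[
2^{16}n^7K_r^3\,(n3^{n-1})^{r/(r-1)}=3^{n+O(\sqrt n)},
\]
and \eqref{eq:error} completes the proof.
\end{proof}

\section{Games with several true answers}\label{sec:several}

Theorem~\ref{thm:pairs} holds for arbitrary sets of true answers. We now show that Theorem~\ref{thm:main} has no effective analogue in this generality.

In the \emph{linear system game} of a system of linear equations over $\mathbb Z_2$, the first player receives an equation $c$ and returns an assignment $a$ to its variables that satisfies it. The second player receives a variable $z$ of $c$ and returns a bit $b$. They win if $a_z=b$. Slofstra \cite[Theorem~1.2]{S19} proved that it is undecidable whether finite-dimensional strategies can win a given linear system game with probability arbitrarily close to $1$.

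\begin{theorem}\label{thm:undecidable}
If a player may have several true answers, it is undecidable whether a given game for two players is solvable.
\end{theorem}
\begin{proof}
Given a linear system, take as situations all $(c,z,g,h)$, where $z$ is a variable of the equation $c$ and $g,h\in\mathbb Z_2$. The first player sees $(c,g)$ and the second sees $(z,h)$. An answer of the first player is an equation with a satisfying assignment $a$. It is true if the equation is $c$ and $a_z\neq g+h$. An answer of the second player is a bit $b$, and it is true if $b=g+h$. We show that this game is solvable if and only if the linear system game can be won with probability arbitrarily close to $1$.

$\Leftarrow$: The players first obtain $a$ and $b$, with $a_z=b$ up to a small probability. They take their times from an independent copy of Lemma~\ref{lem:cycle} for the cycle $0\to1\to2\to3\to0$. The first player uses the vertex $2g$ and the second the vertex $2(h+b)-1$, modulo $4$. If $b=g+h$, the second player is right and, with probability close to $1$, earlier. Otherwise the same holds for the first player.

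$\Rightarrow$: Take a strategy with error $\eps$, and fix $c$ and $z$. Let $\alpha_g$ be the probability that the first player, seeing $(c,g)$, plans an assignment for $c$. Let $\beta_h$ be the probability that the second player, seeing $(z,h)$, plans to speak. Let $N_{gh}$ be the number of true planned answers in $(c,z,g,h)$. Each of the answers just counted is true for exactly one value of the other player's bit, and $\Prob(N_{gh}=0)\leq\eps$. Hence
\[
\alpha_0+\alpha_1+\beta_0+\beta_1=\sum_{g,h}\mathbb E\,N_{gh}\geq4-4\eps+\Prob(N_{00}=2).
\]
It follows that $(1-\alpha_0)+(1-\beta_0)+\Prob(N_{00}\neq1)\leq5\eps$. So for $g=h=0$, with probability at least $1-5\eps$, the players plan an assignment $a$ for $c$ and a bit $b$, exactly one of which is true. This means $a_z=b$. The measurements for $g=h=0$ therefore win the linear system game with probability at least $1-5\eps$.
\end{proof}

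\section{Further directions}\label{sec:future}

We do not know whether $\eps_n=(n+1)3^{-n}$ holds in Theorem~\ref{thm:hats}, nor what the exponential rate is for four or more colours. More generally, Theorem~\ref{thm:pairs} leaves open whether multipartite entanglement can lower the optimal error of a game that is not solvable.

The proof of Theorem~\ref{thm:period} uses determinants, and hence finite dimension. It would be interesting to know whether period $2$ remains an obstruction for commuting measurements on an arbitrary Hilbert space.

\end{document}
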